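\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Hr}{\hat H_{n,{\rm run}}}
\newcommand{\Ha}{\hat H_{n,{\rm avg}}}
\newcommand{\Hc}{\hat H_{n,{\rm ctw}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}

\title{Estimating the Entropy from the Runs of the Burrows-Wheeler Transform:\\
Consistency, Bias and a Comparison with Context-Tree Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations have identified bias as the main obstacle to estimating the entropy rate of a binary time series, and Context-Tree Weighting (CTW) as the most accurate of the standard methods. We show that a simple statistic of the Burrows-Wheeler transform (BWT) avoids much of the bias of CTW.

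{\em Methodology.} The {\em run estimator} adds $1+\frac12+\cdots+\frac1r$ for each run of length $r$ in the BWT of the data, and divides by the sample size $n$. It has no parameters and takes linear time. An averaged version is also introduced.

{\em Theory.} Both estimators converge almost surely to the entropy rate of every stationary ergodic binary process. For non-null processes with exponentially fading memory, the bias of the run estimator is determined up to constants and a remainder $n^{-1+o(1)}$. The averaged version is asymptotically normal with the minimal coding variance.

{\em Comparison.} $(i)$~On each process of this class, the bias of the run estimator is at most a constant times the actual bias of CTW, up to the same remainder. $(ii)$~If the CTW bias is $O(n^{-\beta})$ with $0<\beta<1$, that of the run estimator is $O(n^{-\beta'})$ for an explicit $\beta'>\beta$. In particular, the exponent improves strictly on every two-state hidden Markov model with positive parameters that is not i.i.d. $(iii)$~For renewal spike trains whose log-hazard has bounded variation, $k$ spikes give an error of $O(\sqrt{\ln k/k})$ per spike, {\em uniformly in the bin width}. Neither CTW nor the renewal entropy estimator is uniformly consistent in this sense.
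\end{abstract}

\noindent{\bf Keywords.} Entropy estimation, Burrows-Wheeler transform, Context-Tree Weighting, hidden Markov models, spike trains

\section{Introduction}

Estimators of the entropy rate are usually built from block frequencies, from match lengths, or from the code length of a universal compressor. Gao, Kontoyiannis and Bienenstock \cite{GKB} compared these approaches on Markov chains, hidden Markov models (HMMs) and renewal processes, with neuronal spike trains in mind. In their experiments bias dominated the error, and the CTW code length \cite{WST}\cite{Wi} gave the best results. They ended by asking how CTW compares with the block-sorting approach of Cai, Kulkarni and Verd\'u \cite{CKV}.

The bias of CTW is a coding redundancy, so it includes a charge for every parameter that is learned. With finite memory this is asymptotically harmless, and the estimator obeys a central limit theorem \cite{PK}. With infinite memory, or with finely binned spike trains, the number of parameters is large and the charge can far exceed the standard error. An entropy estimator, however, need not be a code length. The purpose of this work is to show that block sorting leads to an estimator which avoids most of this charge, and to compare it with CTW {\em process by process}, and not only in the worst case.

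Section~\ref{s:run} defines the estimator and proves that it is universally consistent. Section~\ref{s:bias} determines its bias. The main difficulty is that the same symbols both determine the sorting and are sorted by it. Section~\ref{s:comp} contains the main result, Theorem~\ref{t:comp}, which rests on a lower bound for the redundancy of CTW on each individual process. Sections~\ref{s:hmm} and~\ref{s:ren} treat HMMs and renewal processes.

Several ingredients come from earlier work. The near-independence of the BWT output of a tree source, and the counting argument behind it, appear in \cite{EVKV}. The estimator of \cite{CKV} averages plug-in entropies over long segments of that output; it is consistent for ergodic sources, with rates for finite-memory ones. The harmonic number of a waiting time was used as an unbiased estimate for memoryless sources by Coron \cite{Co}, refining \cite{Ma}. Its symmetrized form is the estimator of \cite{Zh}. For independent samples, related nearest-neighbor and spacing estimators are those of \cite{KL}\cite{Ro}\cite{Va}, and binless methods for spike trains are developed in \cite{Vi}. We also use Lindeberg's replacement method and the Hellinger-affinity argument of \cite{BC}.

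For infinite memory, a central limit theorem for the plug-in conditional entropy is proved in \cite{GGG} when the continuity rate is $O(2^{-sk})$ with $s>1$. For our averaged estimator $s>1/4$ suffices. Concentration bounds for the plug-in are given in \cite{SF}, and the worst-case redundancy of CTW on renewal processes is found in \cite{Ga}. We are not aware of an earlier use of the run estimator, or of an earlier process-by-process comparison of this kind.

\section{The Estimators and Their Properties}

\subsection{Notation}

Entropies are in nats. Throughout, $\{X_i\}$ is a stationary binary process with entropy rate $H$, $P(w)$ is the probability of the word $w$, and $\cF_i=\sigma(X_{-\infty}^i)$. We write $\cH$ for the binary entropy function, $\logit p=\ln\frac p{1-p}$, and
\[
h(r)=1+\tfrac12+\cdots+\tfrac1r,\qquad h(0)=0.
\]
A {\em past} is a sequence $x=(\ldots,x_{-2},x_{-1})$, and $xv$ is the past obtained by appending the word $v$. Pasts, and words of equal length, are ordered lexicographically with the most recent symbol compared first. Thus the pasts ending in a given word form an interval, and $x\mapsto xv$ is increasing.

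A {\em suffix set} is a finite set $S$ of words such that every past ends in exactly one of them. The $|S|-1$ proper suffixes of these words are its {\em internal nodes}. A {\em tree model} assigns to each $s\in S$ a probability $\theta_s$ that the next symbol is~1. It defines a law on $\{0,1\}^n$, starting from the all-zero past.

\subsection{The Run Estimator}\label{s:run}

Given $x_1^n$, put $x_i=0$ for $i\le0$. Sort the times $i=1,\ldots,n$ by their pasts $x_{-\infty}^{i-1}$, with earlier times first in case of a tie. Let $b=b_1^n$ list the symbols $x_i$ in this order. This is the BWT of the reversed data, with the end marker omitted, and suffix sorting computes it in linear time. The inversion theorem of \cite{BW} states that $x_1^n$ is determined by $b$ and the rank which time $n+1$ would occupy. In particular, the map $x_1^n\mapsto b$ is at most $(n+1)$-to-one.

The {\em run estimator} is
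\[
\Hr=\frac1nF(b),\qquad F(b)=\sum_{\text{maximal runs of }b}h(\text{length of the run}).
\]
Equivalently, $F(b)$ is the sum over $j$ of the reciprocal of the length of the first run of $b_j^n$.

To define the averaged version, let $m=\lceil\ln^5n\rceil$. For $y\in\{0,1\}^m$, the reciprocal of the length of the first run is
\begin{equation}\label{e:phi}
\varphi(y)=1-\sum_{k=2}^m\frac{{\bf 1}\{y_1=\cdots=y_k\}}{k(k-1)}.
\end{equation}
The connection with entropy is the expansion
\begin{equation}\label{e:series}
\cH(p)=1-\sum_{k\ge2}\frac{p^k+(1-p)^k}{k(k-1)}.
\end{equation}
Let $\bar\varphi(y)$ be the average of $\varphi$ over all permutations of $y$. For $f\in\{\varphi,\bar\varphi\}$ set
\[
F_f(b)=\sum_{j=1}^{n-m+1}f(b_j^{j+m-1}),\qquad\text{and define}\qquad \Ha=\frac1nF_{\bar\varphi}(b).
\]
The value $\bar\varphi(y)$ depends only on the number $a$ of 1s in $y$. It equals $1/m$ when $a\in\{0,m\}$, and otherwise
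\[
\bar\varphi(a)=h(m-1)-\tfrac amh(a-1)-\tfrac{m-a}mh(m-a-1).
\]
Indeed, a random arrangement begins with $1^k0$ with probability $\frac{m-a}m\binom ak/\binom{m-1}k$, and induction on $a$ gives $\sum_{k=1}^a\frac1k\binom ak/\binom{m-1}k=h(m-1)-h(m-a-1)$. Consequently,
\begin{equation}\label{e:bar}
\bar\varphi(a)=\cH(a/m)+O(1/m),\qquad
\bar\varphi(a+1)-\bar\varphi(a)=\frac{h(m-a-1)-h(a)}m,
\end{equation}
the first uniformly in $a$, and the second for $0<a<m-1$.

\begin{theorem}{\sc [Universal Consistency]}\label{t:cons}
\begin{itemize}
\item[(i)] Let $X_1^n$ have an arbitrary law $P$, with $n\ge2$. Let $Q$ be any tree model with suffix set $S$ and parameters in $[1/n,1-1/n]$, and put $\rho=(D(P\|Q)+|S|\ln n)/n$, where $D$ is relative entropy. Then, for an absolute constant $C$,
\[
E\Big|\Hr+\frac1n\ln P(X_1^n)\Big|\le C(\sqrt\rho+\rho).
\]
\item[(ii)] For every stationary ergodic binary process, $\Hr\to H$ and $\Ha\to H$, with probability one and in mean.
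\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
For $0<p<1$ and $r\ge0$, let $c_p(r)=\sum_{k\ge0}(1-p)^k/(r+1+k)$. Splitting the sum according to whether $r+1+k<1/p$ gives
\begin{equation}\label{e:c}
0<c_p(r)\le2+\ln^+\frac1{p(r+1)}.
\end{equation}
For $b\in\{0,1\}^n$, let $r_j^0$ and $r_j^1$ be the numbers of consecutive 0s and of consecutive 1s immediately before position $j$. For $\theta\in(0,1)^n$, let $\Pi_\theta(b)=\prod_j\theta_j^{b_j}(1-\theta_j)^{1-b_j}$ and
\[
M(b,\theta)=\sum_{j=1}^n(b_j-\theta_j)\gamma_j,\qquad \gamma_j=c_{1-\theta_j}(r_j^1)-c_{\theta_j}(r_j^0).
\]
Lemma~\ref{l:id} below shows that
\begin{equation}\label{e:id}
\big|F(b)+\ln\Pi_\theta(b)-M(b,\theta)\big|
\le\sum_{j<n}|\logit\theta_{j+1}-\logit\theta_j|+\ln\frac1{|b_n-\theta_n|}.
\end{equation}
For a Bernoulli$(p)$ variable $\xi$ we have $\ln Ee^{y(\xi-p)}\le p(e^y-1-y)$, and so by symmetry,
\begin{equation}\label{e:mgf}
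\ln Ee^{y(\xi-p)}\le\min(p,1-p)\,y^2e^{|y|}.
\end{equation}
The coefficient $\gamma_j$ depends only on $\theta_j$ and $b_1^{j-1}$, and $|\gamma_j|\le2-\ln\min(\theta_j,1-\theta_j)$. Hence $\sum_b\Pi_\theta(b)e^{\lambda M(b,\theta)}\le e^{C\lambda^2n}$ for all $\theta$ and all $|\lambda|\le1/2$.

\medskip\noindent{\sc Part} (i).
After sorting, the times whose past ends in a given $s\in S$ are consecutive. Thus $Q(x_1^n)=\Pi_\theta(b)$, where $\theta$ has at most $|S|$ constant pieces and is one of at most $(n+1)^{|S|}$ fixed sequences. The right side of (\ref{e:id}) is then at most $2|S|\ln n$. Write $M$ for the resulting function of $x_1^n$. Summing over the possible $\theta$ and using the inversion theorem, we get, for $0<\lambda\le1/2$,
\begin{equation}\label{e:exp}
E\exp\Big\{\lambda|M|-\ln\frac{P(X_1^n)}{Q(X_1^n)}\Big\}
\le\sum_{x_1^n}Q(x_1^n)e^{\lambda|M|}\le2(n+1)^{|S|+1}e^{C\lambda^2n}.
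\end{equation}
By Jensen's inequality, $E|M|/n\le C(\rho/\lambda+\lambda)$. Take $\lambda=\min(\sqrt\rho,1/2)$, and use $E|\ln(P/Q)|\le D(P\|Q)+2$.

\medskip\noindent{\sc Part} (ii).
Fix $0<\epsilon<1/4$. Choose a Markov approximation $Q$, with parameters in $(0,1)$, whose cross-entropy rate is less than $H+\epsilon$. Markov's inequality and Borel-Cantelli, applied to (\ref{e:exp}) with $\lambda=\sqrt\epsilon$, show that almost surely
\[
\sqrt\epsilon\,|M|\le\ln(P/Q)+C\epsilon n+O(\ln n).
\]
By the ergodic theorem, the Shannon-McMillan-Breiman theorem and (\ref{e:id}), $\limsup|\Hr-H|\le C\sqrt\epsilon$.

For $\Ha$ the argument is that of \cite{CKV}. Cut $b$ into segments of length $m$ with offset $t\in\{0,\ldots,m-1\}$, and let $A_t$ be the sum of $m\cH(\text{frequency of 1s})$ over complete segments. By (\ref{e:bar}), $n\Ha=\frac1m\sum_tA_t+o(n)$. At most $|S|$ segments meet a jump of $\theta$, so $A_t\le-\ln Q+|S|m$. In the other direction,
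\[
\sum_{x_1^n}e^{-A_t}\le(n+1)4^m(m+1)^{n/m}=e^{o(n)}.
\]
Markov's inequality and Borel-Cantelli therefore give $\min_tA_t\ge-\ln P(X_1^n)-o(n)$ almost surely. Let $\epsilon\to0$. Both estimators lie in $[0,1]$, so they also converge in mean. \hfill$\Box$

\begin{lemma}\label{l:id}
Inequality (\ref{e:id}) holds for every $b\in\{0,1\}^n$ and $\theta\in(0,1)^n$.
\end{lemma}

\noindent{\bf Proof.}
Let $\Psi_p(r)=h(r)+\ln p+(1-p)c_p(r)$. Directly from the series,
\[
\Psi_p(0)=0,\qquad\Psi_p(r+1)=h(r)+\ln p+c_p(r),\qquad\ln p\le\Psi_p(r)-h(r)\le0,
\]
and
\[
\frac{\partial\Psi_p(r)}{\partial\ln p}=1-p\sum_{k\ge1}\frac k{r+k}(1-p)^{k-1}\in[0,1].
\]
Checking the two values of $b_j$ gives
\[
b_j[h(r_j^0)+\ln\theta_j]+\Psi_{\theta_j}(r_{j+1}^0)-\Psi_{\theta_j}(r_j^0)=-(b_j-\theta_j)c_{\theta_j}(r_j^0).
\]
The runs of 0s contribute $F_0=\sum_jb_jh(r_j^0)+h(r_{n+1}^0)$ to $F(b)$. Summing over $j$, we find that
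\[
\Big|F_0+\sum_jb_j\ln\theta_j+\sum_j(b_j-\theta_j)c_{\theta_j}(r_j^0)\Big|
\le\sum_{j<n}\Big|\ln\frac{\theta_{j+1}}{\theta_j}\Big|+(1-b_n)\ln\frac1{\theta_n}.
\]
Add the same inequality with the roles of 0 and 1 exchanged. \hfill$\Box$

\subsection{Bias and Variance}\label{s:bias}

Much sharper results hold under a standard assumption on the function $p(x)=\Pr\{X_0=1\,|\,X_{-\infty}^{-1}=x\}$.

\begin{quote}
{\bf Fading Memory Condition (FM).} There are $\delta>0$, $0<\kappa<1$ and $C_0$ such that $\delta\le p(x)\le1-\delta$ for all $x$, and
\[
|p(x)-p(y)|^2\le C_02^{-\kappa k}
\]
whenever $x$ and $y$ agree in their last $k$ symbols.
\end{quote}

Under (FM), the constants $C,c>0$ may depend on $\delta,\kappa,C_0$, and $n$ is taken large. We use two classical facts about such processes \cite{Bo}\cite{Wa}\cite{PP}. First, for every past $x$, word $w$ and $g\ge0$,
\begin{equation}\label{e:psi}
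\big|\Pr\{X_g^{g+|w|-1}=w\,|\,X_{-\infty}^{-1}=x\}-P(w)\big|\le Ce^{-cg}P(w).
\end{equation}
Second, the information $I_n=-\ln P(X_1^n\,|\,\cF_0)$, whose mean is $nH$, satisfies $\Var(I_n)/n\to\sigma^2$ and $(I_n-nH)/\sqrt n\Rightarrow N(0,\sigma^2)$. Here $\sigma^2\ge0$ is the minimal coding variance.

Write $p_i=p(X_{-\infty}^{i-1})$. Let $\pi_1,\ldots,\pi_n$ be the numbers $p_1,\ldots,p_n$ listed in the order of the corresponding pasts, and let
\[
V_n=\frac1nE\sum_{j<n}(\pi_{j+1}-\pi_j)^2.
\]

\begin{theorem}{\sc [Bias and Variance]}\label{t:bias}
Assume {\em (FM)}.
\begin{itemize}
\item[(i)] We have $V_n\le Cn^{-\kappa}$, and
\[
\frac12V_n-\frac{C\ln^{11}n}n\le E\Hr-H\le CV_n+\frac{C\ln^{11}n}n.
\]
\item[(ii)] $|E\Ha-H|\le CV_n\ln^{10}n+C(\ln^{11}n)/n$.
\item[(iii)] $\Var(\Hr)\le C(\ln^4n)/n$ and $\Var(\Ha-I_n/n)=o(1/n)$. In particular,
\[
\sqrt n\,(\Ha-E\Ha)\Rightarrow N(0,\sigma^2).
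\]
\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
{\sc Preliminaries.}
Let $\ell=\lceil A\ln n\rceil$, with $A$ so large that $(1-\delta)^\ell$, $(C_02^{-\kappa\ell})^{1/2}$ and the factor $Ce^{-c\ell}$ in (\ref{e:psi}) are all at most $n^{-10}$. Put $U_i=X_{i-\ell}^{i-1}$. Let $G_n$ be the event that $U_1,\ldots,U_n$ are distinct and that, for every interval $J$ of words of length $\ell$ and each $a\in\{0,1\}$,
\begin{equation}\label{e:G}
\big|\#\{i\le n:U_i\in J,\,X_i=a\}-\nu\big|\le C(\sqrt\nu\,\ln n+\ln^2n),
\end{equation}
where $\nu$ is the mean of this count. By Lemma~\ref{l:G} below, $\Pr(G_n^c)\le n^{-5}$.

Rank the times $1,\ldots,n$ by $U_i$, breaking ties by time, and let $b^*$ list the $X_i$ in this order. On $G_n$, any $m$ consecutive ranks are exactly the visits to some interval $J$. By (\ref{e:G}), $P(J)\le2m/n$, and the frequency of 1s in this window of $b^*$ is
\begin{equation}\label{e:freq}
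\Pr\{X_0=1\,|\,U_0\in J\}+O(\epsilon_n),\qquad\epsilon_n=\frac{\ln n}{\sqrt m}.
\end{equation}
In particular every run of $b^*$ is shorter than $m$, so $F(b^*)=F_\varphi(b^*)+O(m)$.

Inserting or deleting one symbol changes $F$ by at most $2+\ln n$, and $F_f$ by at most $m$. On $G_n$, the strings $b$ and $b^*$ coincide once the times $1,\ldots,\ell$ are deleted. It is therefore enough to prove the theorem with $b^*$ in place of $b$.

We shall use the following coupling. Given $\cF_{i-1}$, construct two continuations $X^0$ and $X^1$, where $X^a$ has the conditional law of the process given $X_i=a$. By (\ref{e:psi}) they can be made to agree at all times in $(i+\ell,n]$, except with probability $2n^{-10}$. When they agree, the words $U_j$ coincide for $j\notin(i,i+2\ell]$, and the numbers $p_j$ differ by at most $n^{-10}$ for these $j$. Since $p_i(1-p_i)\le\Pr\{X_i=a\,|\,\cF_{i-1}\}$, every event $B$ satisfies
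\begin{equation}\label{e:weight}
E\big[p_i(1-p_i){\bf 1}\{X^0\in B\text{ or }X^1\in B\}\big]\le\Pr(B).
\end{equation}

\medskip\noindent{\sc Nearby times have distant ranks.}
Let $\mu$ be the law of the past and $u(x)=\mu\{y:y\le x\}$. As $\mu$ has no atoms, $u$ is uniformly distributed under $\mu$. For a nonempty word $v$ and $x\le y$, stationarity gives
\[
u(yv)-u(xv)=\int_{(x,y]}P(v\,|\,z)\,\mu(dz)\le(1-\delta)[u(y)-u(x)].
\]
Hence $\mu\{x:|u(xv)-u(x)|\le\epsilon\}\le2\epsilon/\delta$. Also $P(v\,|\,x)\le CP(v)$, by (\ref{e:psi}) with $g=0$. Summing over the words $v$ of length $t\ge1$, we obtain
\[
\Pr\{|u(X_{-\infty}^{i+t-1})-u(X_{-\infty}^{i-1})|\le\epsilon\}\le C\epsilon.
\]
Let $R_i$ be the event that some time in $(i,i+2\ell]$ has rank within $m-1$ of the rank of $i$. On $G_n$ this forces the two values of $u$ to be within $2m/n$. Therefore,
\begin{equation}\label{e:return}
\Pr(R_i)\le C\ell m/n.
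\end{equation}

\medskip\noindent{\sc Replacing the symbols.}
Let $\omega_j$ be i.i.d.\ uniform on $[0,1]$ and independent of the process, and put $X_j'={\bf 1}\{\omega_j\le p_j\}$. Let $\Phi_i$ be the value of $F_f$ when the true ranking is kept but the times carry the labels $X_1,\ldots,X_i,X'_{i+1},\ldots,X'_n$. Thus $\Phi_n=F_f(b^*)$.

Apply the coupling at time $i$, with the same $\omega_j$ for both continuations. Let $\Phi(a,a')$ be the value of $\Phi_i$ computed from $X^a$, but with the label of time $i$ set to $a'$. Then
\[
E\Phi_i-E\Phi_{i-1}=E\Big[p_i(1-p_i)\big\{[\Phi(1,1)-\Phi(1,0)]-[\Phi(0,1)-\Phi(0,0)]\big\}\Big].
\]
Each of the two differences in braces is at most $m$ in absolute value, and depends only on the labels of the (at most) $m-1$ ranks on either side of $i$. The two differences are therefore equal if the coupling succeeds, the labels $X_j'$ with $j>i+2\ell$ agree, and $R_i$ occurs in neither continuation. The first two conditions fail with probability $O(n^{-9})$. By (\ref{e:weight}) and (\ref{e:return}), summing over $i$,
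\begin{equation}\label{e:lind}
|E\Phi_n-E\Phi_0|\le C\ell m^2\le C\ln^{11}n.
\end{equation}

\medskip\noindent{\sc Parts} (i) {\sc and} (ii).
On $G_n$, and given the process, the labels in $\Phi_0$ are independent with means $\pi_1,\ldots,\pi_n$. For $z_1,\ldots,z_k\in[\delta,1-\delta]$, Taylor's theorem for the exponential, applied to the numbers $k\ln z_t$ about their mean, gives
\begin{equation}\label{e:amgm}
0\le d_k(z):=\frac1k\sum_tz_t^k-\prod_tz_t\le\frac{k^2(1-\delta)^k}{2\delta^2}\big(\max_tz_t-\min_tz_t\big)^2.
\end{equation}
Take $f=\varphi$. Comparing (\ref{e:phi}) with (\ref{e:series}),
\[
E(\Phi_0\,|\,X)-\sum_{i=1}^n\cH(p_i)
=\sum_{j\le n-m+1}\sum_{k=2}^m\frac{d_k(\pi_j^{j+k-1})+d_k(1-\pi_j^{j+k-1})}{k(k-1)}+O(m).
\]
The error covers the two ends of the list and the terms $k>m$ in (\ref{e:series}). All summands are nonnegative, and the one with $k=2$ equals $\frac12(\pi_{j+1}-\pi_j)^2$. The squared range of $\pi_j^{j+k-1}$ is at most $k$ times the sum of its squared increments. So (\ref{e:amgm}) bounds the double sum by $C\sum_j(\pi_{j+1}-\pi_j)^2$. Since $E\cH(p_i)=H$, the two bias bounds in (i) follow from (\ref{e:lind}).

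For $f=\bar\varphi$, the $k$ consecutive ranks are replaced by a uniformly random $k$-subset of a window of length $m$. Bounding its range by the range of the window costs a factor $m^2$, which gives (ii).

Finally, associate with each adjacent pair of sorted pasts their longest common suffix $w$. The first past of the pair ends in $0w$ and the second in $1w$, so different pairs have different words $w$. There are only $2^d$ words of length $d$. Hence (FM) implies that, for any set $K$ of adjacent pairs,
\begin{equation}\label{e:pairs}
\sum_{j\in K}(\pi_{j+1}-\pi_j)^2\le C|K|^{1-\kappa}.
\end{equation}
In particular $V_n\le Cn^{-\kappa}$.

\medskip\noindent{\sc Part} (iii).
Let $\Xi$ be either $F(b^*)$ or $F_{\bar\varphi}(b^*)-I_n$, and let $\Xi^{0,i},\Xi^{1,i}$ be its values for the two continuations at time $i$. Orthogonality of martingale differences gives
\[
\Var\Xi\le\Var E(\Xi\,|\,\cF_0)+\sum_{i=1}^nE\big[p_i(1-p_i)(\Xi^{1,i}-\Xi^{0,i})^2\big].
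\]
Since $|\Xi|\le Cn$, failures of the coupling contribute $o(1)$. When it succeeds, deleting the times in $[i,i+2\ell]$ leaves the same string in both continuations, and the terms of $I_n$ outside this range differ by $O(n^{-9})$ in total. So $|\Xi^{1,i}-\Xi^{0,i}|\le C\ell m$ in both cases, and $|\Xi^{1,i}-\Xi^{0,i}|\le C\ell\ln n$ in the first. Coupling the continuations of two different pasts in the same way gives $\Var E(\Xi\,|\,\cF_0)\le C\ell^2m^2$. This proves the first assertion.

For the second, choose $d=O(\ln\ln n)$ with $C_02^{-\kappa d}\le\epsilon_n^2$. Call a time $j$ {\em regular} if there are $2m$ ranks on each side of it and all the corresponding words $U$ share their last $d$ symbols. At most $Cm2^d$ times are irregular.

Suppose that $G_n$ holds and $j$ is regular. By (\ref{e:freq}), every window of length $m$ adjoining or containing the rank of $j$ has frequency $p_j+O(\epsilon_n)$. This remains true after any $2\ell+1$ deletions. Reinserting $X_j$ creates one new window, and in $m-1$ other windows it takes the place of one symbol each. The displaced symbols are the $m-1$ which follow it. By (\ref{e:bar}), the change in $F_{\bar\varphi}$ is
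\[
\cH(p_j)+(X_j-p_j)\cH'(p_j)+O(\epsilon_n)=-\ln P(X_j\,|\,\cF_{j-1})+O(\epsilon_n).
\]
This cancels the $j$th term of $I_n$. Thus $|\Xi^{1,i}-\Xi^{0,i}|\le C\ell\epsilon_n$, provided that in both continuations $G_n$ holds and all times in $[i,i+2\ell]$ are regular. By (\ref{e:weight}), the remaining cases contribute at most $C(\ell m)^2\cdot\ell m2^d=o(n)$ to the sum. Since $\ell\epsilon_n\to0$, we get $\Var\Xi=o(n)$. \hfill$\Box$

\begin{lemma}\label{l:G}
Under {\em (FM)}, if the constant in (\ref{e:G}) is large enough, then $\Pr(G_n^c)\le n^{-5}$.
\end{lemma}

\noindent{\bf Proof.}
For $i<j$, the event $U_i=U_j$ prescribes each symbol of $U_j$ in terms of earlier symbols. Its probability is thus at most $(1-\delta)^\ell\le n^{-10}$.

Next, split the times into residue classes modulo $2\ell+1$. By (\ref{e:psi}), within a class the joint law of the words $(U_i,X_i)$ is at most $(1+n^{-10})^n\le2$ times the product law. By Bernstein's inequality, the count in a class deviates from its mean by at most $C(\sqrt{(\nu/\ell)\ln n}+\ln n)$, outside an event whose probability is any prescribed negative power of $n$. Add over the classes, and take a union bound over the at most $2\cdot4^\ell=n^{O(1)}$ pairs $(J,a)$. \hfill$\Box$

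\section{Comparison with Context-Tree Weighting}

\subsection{The CTW Estimator}

We use the infinite-depth algorithm \cite{Wi}, which is the one tested in \cite{GKB}. For a word $w$, let $L_{w,\theta}$ be the Bernoulli$(\theta)$ likelihood of the symbols that follow occurrences of $w$ in $x_1^n$. Let $K_w$ be its average under the Dirichlet$(\frac12,\frac12)$ prior. Put $Q_w=1$ if there are no such symbols, and otherwise
\begin{equation}\label{e:ctw}
Q_w=\tfrac12K_w+\tfrac12\,\varepsilon_wQ_{0w}Q_{1w}.
\end{equation}
Here $\varepsilon_w=1/2$ if $w$ is a proper prefix of $x_1^n$, and $\varepsilon_w=1$ if not. Each $Q_w$ is a sequential probability assignment for the symbols following $w$. Writing $Q$ for the value at the empty word, the estimator and its bias are
\[
\Hc=-\frac1n\ln Q,\qquad B_n=E\Hc-H=\frac1nE\ln\frac{P(X_1^n\,|\,\cF_0)}Q\ge0.
\]

\subsection{Processes with Fading Memory}\label{s:comp}

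The next theorem bounds the bias of the run estimator on $n$ samples by the actual bias of CTW on $N\ge n$ samples from the same process.

\begin{theorem}{\sc [Comparison of Biases]}\label{t:comp}
Assume {\em (FM)}.
\begin{itemize}
\item[(i)] For all $N\ge n$,
\[
|E\Hr-H|\le C\Big[B_N+\frac{(NB_N)^{1-\kappa}+\ln^{11}N}n\Big].
\]
In particular, $|E\Hr-H|\le CB_n+C(\ln^{11}n)/n$.
\item[(ii)] If $B_n=O(n^{-\beta})$ with $0<\beta<1$, then
\[
E\Hr-H=O(n^{-\beta'}),\qquad\beta'=\frac\beta{1-\kappa(1-\beta)}>\beta.
\]
The same holds for $\Ha$ with an extra factor $\ln^{10}n$.
\item[(iii)] If $B_n=O(n^{-\beta})$ for some $\beta>\frac{1-\kappa}{2-\kappa}$, or if $\kappa>\frac12$, then
\[
\sqrt n\,(\Ha-H)\Rightarrow N(0,\sigma^2)\quad\text{and}\quad nE(\Ha-H)^2\to\sigma^2.
\]
\end{itemize}
\end{theorem}

The threshold for $\beta$ in (iii) is below $1/2$. So the averaged estimator attains the minimal coding variance whenever the CTW bias is $O(n^{-1/2})$, and also in a range where that bias is larger by a power of $n$.

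\medskip\noindent{\bf Proof.}
{\sc Part} (i). Define
\[
Z_n=\min_{S,\theta}\Big\{|S|+\sum_{i=1}^n(p_i-\theta_{s(i)})^2\Big\},
\]
where the minimum is over all tree models and $s(i)\in S$ is the suffix of $X_{-\infty}^{i-1}$. Lemma~\ref{l:ctw} below gives
\begin{equation}\label{e:Z}
EZ_n\le C(nB_n+\ln n).
\end{equation}
Take the model attaining $Z_N$, and choose $q=\lfloor N/n\rfloor$ disjoint blocks of $n$ consecutive times in $[1,N]$. Sort the pasts in each block separately. If two adjacent times $i,i'$ have $s(i)=s(i')$, then
\[
(p_i-p_{i'})^2\le2(p_i-\theta_{s(i)})^2+2(p_{i'}-\theta_{s(i')})^2.
\]
In each block fewer than $|S|\le Z_N$ adjacent pairs have $s(i)\ne s(i')$, and (\ref{e:pairs}) applies to these. Adding over the blocks and using stationarity and Jensen's inequality,
\[
qnV_n\le4EZ_N+Cq(EZ_N)^{1-\kappa}.
\]
Since $qn\ge N/2$, the claim follows from (\ref{e:Z}) and Theorem~\ref{t:bias}(i).

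\medskip\noindent{\sc Parts} (ii) {\sc and} (iii).
Take $N=\lceil n^{1/(1-\kappa(1-\beta))}\rceil$ in the last display. This gives $V_n=O(n^{-\beta'})$, and $\beta'<1$, so (ii) follows from Theorem~\ref{t:bias}. The inequality $\beta'>1/2$ is equivalent to $\beta>(1-\kappa)/(2-\kappa)$. Under either assumption in (iii), the bias of $\Ha$ is therefore $o(n^{-1/2})$, and Theorem~\ref{t:bias}(iii) applies. \hfill$\Box$

\begin{lemma}\label{l:ctw}
Under {\em (FM)}, the bias of CTW satisfies (\ref{e:Z}).
\end{lemma}

\noindent{\bf Proof.}
Call $w$ {\em frequent} if $nP(w)\ge\ln^8n$, and let $T$ be the suffix set whose internal nodes are the frequent words. Since $\delta^{|w|}\le P(w)\le(1-\delta)^{|w|}$, the words of $T$ have lengths between $c\ln n$ and $\ell$. Write $p_w=P(w1)/P(w)$, and work on $G_n$. The counts used by CTW differ from those in (\ref{e:G}) by at most $\ell$.

Each $w\in T$ ends at most $2\ln^8n$ of the pasts. By (FM),
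\begin{equation}\label{e:bottom}
\sum_{i\le n:\ X_{-\infty}^{i-1}\text{ ends in }w}(p_i-p_w)^2\le2C_02^{-\kappa c\ln n}\ln^8n\le1.
\end{equation}

If $w$ is frequent, the number of symbols following it is within a factor 2 of $nP(w)$, and their mean is within $C\ln n/\sqrt{nP(w)}$ of $p_w$. Cover this range by a nonrandom grid $\Theta_w\subset[\delta/2,1-\delta/2]$ with spacing $1/\sqrt{nP(w)}$ and at most $C\ln n$ points. At the grid point nearest to the mean, $L_{w,\theta}$ is at least a constant times its maximum. By Stirling's formula, $K_w\le C(nP(w))^{-1/2}\max_\theta L_{w,\theta}$. Hence
\[
\sqrt{K_w}\le\frac C{\ln^2n}\sum_{\theta\in\Theta_w}\sqrt{L_{w,\theta}}.
\]
Take square roots in (\ref{e:ctw}), use subadditivity, and expand at all frequent words. On $G_n$ this yields
\[
\sqrt Q\le\sum_{S,\theta}a(S)\sqrt{Q_{S,\theta}},\qquad
Q_{S,\theta}=\prod_{w\text{ internal in }S}\varepsilon_w\prod_{w\in S\setminus T}L_{w,\theta_w}\prod_{w\in S\cap T}Q_w.
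\]
The sum is over suffix sets $S$ whose internal nodes are frequent, and over $\theta_w\in\Theta_w$ for $w\in S\setminus T$. The weight $a(S)$ has a factor $2^{-1/2}$ for each internal node, and a factor $2^{-1/2}C/\ln^2n$ for each word of $S\setminus T$.

We claim that
\begin{equation}\label{e:weights}
\sum_{S,\theta}a(S)e^{|S|/25}\le1.1.
\end{equation}
Let $z_w$ be the corresponding sum for the subtree rooted at $w$. Then $z_w=e^{1/25}<1.1$ for $w\in T$, while $z_w\le2^{-1/2}(C/\ln n+z_{0w}z_{1w})$ for frequent $w$. Induction gives $z_w\le1.1$ at every node.

Each $Q_{S,\theta}$ is a sequential probability assignment for $X_1^n$. Let $\hat\theta_i$ be the probability it gives to $X_i=1$, and abbreviate $P(X_1^n\,|\,\cF_0)$ to $P$. Since $\sqrt{p\theta}+\sqrt{(1-p)(1-\theta)}\le e^{-(p-\theta)^2/2}$, successive conditioning shows that
\[
W_{S,\theta}=\sqrt{Q_{S,\theta}/P}\,\exp\Big\{\frac12\sum_i(p_i-\hat\theta_i)^2\Big\}
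\]
has mean at most 1. If $i>\ell$ and $s(i)\notin T$, then $\hat\theta_i=\theta_{s(i)}$. Assigning the parameter $p_w$ to each $w\in S\cap T$ and using (\ref{e:bottom}), we see that on $G_n$,
\[
Z_n\le2|S|+\ell+\sum_i(p_i-\hat\theta_i)^2\qquad\text{for every }(S,\theta).
\]
Therefore, on $G_n$,
\[
e^{(Z_n-\ell)/50}\sqrt{Q/P}\le W:=\sum_{S,\theta}a(S)e^{|S|/25}W_{S,\theta},
\]
and $EW\le1.1$ by (\ref{e:weights}). It follows that $\ln(P/Q)\ge(Z_n-\ell)/25-2W$ on $G_n$. Off $G_n$ we use $\ln(P/Q)\ge-Q/P$ and $Z_n\le n+1$. Taking expectations gives $nB_n\ge EZ_n/25-C\ln n$. \hfill$\Box$

\subsection{Hidden Markov Models}\label{s:hmm}

A binary HMM with an irreducible aperiodic finite hidden chain and emission probabilities in $(0,1)$ satisfies (FM), because its filter forgets the initial condition exponentially fast \cite{LM}. This covers both HMMs simulated in \cite{GKB}.

Define the {\em bias exponent} of an estimator as the supremum of the $\beta$ for which its bias is $O(n^{-\beta})$. Theorems~\ref{t:bias} and~\ref{t:comp} give a dichotomy for every such HMM, and indeed for every process satisfying (FM). Either both CTW and the run estimator have exponent at least 1, or {\em the run estimator has the strictly larger exponent}. The next result gives a criterion for the second case.

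\begin{proposition}\label{p:slow}
Assume {\em (FM)}. Suppose there are words $v,v'$, a constant $c_0>0$ and $0<\lambda<1$ such that $|p(xvw)-p(yv'w)|\ge c_0\lambda^{|w|}$ for all pasts $x,y$ and words $w$. Then, for some $c>0$ and all large $n$,
\[
B_n\ge cn^{-1+\zeta},\qquad\zeta=\frac{\ln2}{-\ln(\delta\lambda^2)}.
\]
\end{proposition}

\noindent{\bf Proof.}
Let $d$ be the largest integer with $n(\delta\lambda^2)^d\ge1$. Then $n\delta^d$ grows like a power of $n$. On $G_n$, for each $w$ of length $d$, both $vw$ and $v'w$ therefore end at least $cn\delta^d$ of the pasts. If $w$ is not an internal node of $S$, all these times receive the same parameter, so they contribute at least $cn\delta^d\lambda^{2d}\ge c$ to the sum defining $Z_n$. Fewer than $|S|$ words are internal. Hence $Z_n\ge c2^d\ge cn^\zeta$ on $G_n$, and (\ref{e:Z}) applies. \hfill$\Box$

\medskip\noindent{\bf Two hidden states.}
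Suppose all transition and emission probabilities are in $(0,1)$ and the output is not i.i.d. Then the transition matrix is nonsingular, and $p$ is an injective affine function of the predicted probability of one hidden state. Appending a symbol applies to that probability a M\"obius map whose derivative does not vanish on $[0,1]$. As $p$ is continuous and nonconstant, its values on some two cylinders $v,v'$ are separated, and the hypothesis of Proposition~\ref{p:slow} follows. So the run estimator has a strictly larger bias exponent than CTW on {\em every} such HMM.

\medskip\noindent{\bf An example where the gain decides the total error.}
Let $p(x)=\frac12+a\sum_{k\ge1}2^{-k/3}(2x_{-k}-1)$, with $a>0$ small. Here $\kappa=2/3$. The proposition applies with $\lambda=2^{-1/3}$ and with $v,v'$ long blocks of 1s and of 0s, and $\zeta\to3/5$ as $a\to0$. For small $a$, the CTW bias is thus at least $cn^{-0.41}$. The run estimator has bias $O(n^{-2/3})$, and $\sqrt n(\Ha-H)\Rightarrow N(0,\sigma^2)$.

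\subsection{Renewal Processes}\label{s:ren}

Spike trains are sparse, and the constants in (FM) deteriorate as the bins become finer. For renewal processes we can give a bound with no such dependence. Let the interspike intervals $Y_1,\ldots,Y_k$ be i.i.d.\ with hazard $\eta_t=\Pr\{Y_1=t\,|\,Y_1\ge t\}$, and let the data be
\[
x_1^n=1\,0^{Y_1-1}1\,0^{Y_2-1}1\cdots0^{Y_k-1}1.
\]
The entropy per spike is $H(Y_1)$. An estimator $\hat H_n$ of the entropy rate gives the estimate $(n/k)\hat H_n$ of this quantity. The renewal entropy estimator of \cite{GKB} uses the entropy of the empirical distribution of the $Y_i$.

\begin{theorem}{\sc [Accuracy at Every Time Resolution]}\label{t:ren}
\begin{itemize}
\item[(i)] Suppose that $0<\eta_t\le1/2$ for all $t$, and that $\sum_t|\ln(\eta_{t+1}/\eta_t)|\le V$. Then, for an absolute constant $C$,
\[
E\Big|\frac nk\Hr-H(Y_1)\Big|\le C(1+V)\sqrt{\frac{\ln(k+1)}k}.
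\]
\item[(ii)] Let $T_i$ be i.i.d.\ with a continuous positive hazard function on $[0,\infty)$ whose logarithm has total variation $V<\infty$, and let $Y_i=\lceil T_i/\Delta\rceil$. The bound in {\em (i)} holds, with this $V$, for all $k$ and all small bin widths $\Delta$. In contrast,
\[
\liminf_{k\to\infty}\,\liminf_{\Delta\to0}\;E\Big[\frac nk\Hc-H(Y_1)\Big]\ge D_0,
\]
where $D_0$ is the relative entropy of the law of $T_1$ with respect to the exponential law with the same mean. For each fixed $k$, the per-spike bias of the renewal entropy estimator tends to $-\infty$ as $\Delta\to0$.
\end{itemize}
\end{theorem}

Note that $D_0>0$ unless the underlying spike train is Poisson.

\medskip\noindent{\bf Proof.}
{\sc Part} (i).
Remove the first symbol of $b$, which is the initial spike, and reverse the rest. This changes $F$ by at most 1. In the resulting string, the times whose past ends in $10^{t-1}$ form consecutive blocks, $t=1,2,\ldots$. Within each block the intervals appear in the same order, namely the decreasing order of the pasts at which they begin. Let $Y'=(Y'_1,\ldots,Y'_k)$ list the intervals in that order. Block $t$ then consists of the symbols ${\bf 1}\{Y'_i=t\}$ for those $i$ with $Y'_i\ge t$.

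The sequence $Y'$ determines $b$. The past of time $n+1$ ends in 1, so it has only $k+1$ possible ranks. By the inversion theorem, $Y\mapsto Y'$ is at most $(k+1)$-to-one. It also preserves the product probability. Hence {\em the law of $Y'$ is at most $k+1$ times the i.i.d.\ law}.

Put $\theta_j=\eta_t$ for the positions $j$ in block $t$, so that $\Pi_\theta=\prod_iP(Y_i)$. The string ends in 1, and the variation of $\logit\theta_j$ is at most $2V$. By (\ref{e:id}),
\begin{equation}\label{e:renid}
\Big|n\Hr+\sum_i\ln P(Y_i)-M\Big|\le2V+2.
\end{equation}

Let $\Lambda_j$ be the sum of the $\theta$'s since the last 1, up to and including position $j$. All hazards are within a factor $e^V$ of each other, so $\Lambda_j\le e^V\theta_j(r_j^0+1)$. By (\ref{e:c}), $|\gamma_j|\le3+V+\ln^+(1/\Lambda_j)$. For $0<\lambda\le1/(4+V)$ it follows that
\[
\theta_j\gamma_j^2e^{\lambda|\gamma_j|}\le C(1+V)^2\theta_j(1+\Lambda_j^{-1/2}).
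\]
The string consists of $k$ stretches $0\cdots01$. On a stretch where the $\theta_j$ sum to $\Lambda$, we have $\sum\theta_j\Lambda_j^{-1/2}\le2\sqrt\Lambda\le1+\Lambda$. Thus
\[
\sum_j\theta_j\gamma_j^2e^{\lambda|\gamma_j|}\le C(1+V)^2(k+A),\qquad A=\sum_j\theta_j=\sum_{i=1}^k\sum_{t\le Y_i}\eta_t,
\]
and $EA=k$.

If $Y'$ were i.i.d., each $\theta_j$ would be determined by the preceding symbols and would be the conditional probability of a 1. By (\ref{e:mgf}) and optional stopping, $\exp\{\pm\lambda M-C\lambda^2(1+V)^2(k+A)\}$ would have mean at most 1. Under the true law, therefore,
\[
E\exp\{\lambda|M|-C\lambda^2(1+V)^2(k+A)\}\le2(k+1).
\]
Jensen's inequality with $\lambda=\sqrt{\ln(k+1)/k}\,/(4+V)$ gives $E|M|\le C(1+V)\sqrt{k\ln(k+1)}$.

Finally, $-\ln P(y)=-\ln\eta_y-\ln\Pr\{Y_1\ge y\}$. At $y=Y_1$, the first term has range at most $V$, and the second is nonnegative and stochastically smaller than a standard exponential variable. So $-\ln P(Y_1)$ has variance at most $C(1+V)^2$, and the result follows from (\ref{e:renid}).

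\medskip\noindent{\sc Part} (ii).
Let $\eta(\cdot)$ be the hazard function of $T_1$, which is bounded above and away from zero. Then $\eta_t=1-e^{-\Delta\eta(\xi_t)}$ for a point $\xi_t$ in the $t$th bin. The function $\ln(1-e^{-z})$ is 1-Lipschitz in $\ln z$, so (i) applies for small $\Delta$.

For CTW, fix $T_1,\ldots,T_k$, with mean $\bar T$, and let $\Delta\to0$. Then $n\Delta\to k\bar T$. Put $d=\lceil\Delta^{-1/2}\rceil$, which is eventually smaller than every $Y_i$. Expand (\ref{e:ctw}) along the all-zero words, bounding the other factors by 1:
\[
Q\le\sum_{t<d}2^{-t-1}K_{0^t}+2^{-d}.
\]
For $t<d$, the word $0^t$ is followed at least $k$ times by 1, and at least $n-1-k-kd$ times by 0. Bounding $K_{0^t}$ by the maximum likelihood gives $Q\le(1+o(1))(k/(en))^k$. On the other hand, $P:=\prod_iP(Y_i)\sim\Delta^k\prod_if(T_i)$, where $f$ is the density of $T_1$. Hence
\[
\liminf_{\Delta\to0}\frac1k\ln\frac PQ\ge1+\ln\bar T+\frac1k\sum_i\ln f(T_i).
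\]
The possible data strings form a prefix-free set, so $E(Q/P)\le1$. The negative parts of $\ln(P/Q)$ are therefore uniformly integrable. By Fatou's lemma, the inner limit in the statement is at least $1+E\ln\bar T+E\ln f(T_1)$.

Since $\frac1k\sum_i\ln T_i\le\ln\bar T\le\bar T$, we have $E\ln\bar T\to\ln ET_1$ as $k\to\infty$, and the lower bound tends to $D_0$. The last assertion holds because an empirical distribution on $k$ points has entropy at most $\ln k$, whereas $H(Y_1)\to\infty$. \hfill$\Box$

\section{Summary and Concluding Remarks}

{\em Methodology.} The entropy rate of any stationary ergodic binary process can be read off the run lengths of its Burrows-Wheeler transform. No word length, window size, tree depth or prior has to be chosen.

\medskip\noindent{\em Theory.} Under (FM), the bias of the run estimator is governed by the quadratic variation of the true conditional probability along the sorted pasts. A boundary between two contexts costs only the square of the difference between their predictions. CTW, by Lemma~\ref{l:ctw}, pays at least a constant for each context it needs.

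\medskip\noindent{\em Comparison.} This difference has three consequences.
\begin{itemize}
\item[(i)] On each process satisfying (FM), the bias of the run estimator is at most a constant times that of CTW, plus $O((\ln^{11}n)/n)$.
\item[(ii)] Its bias exponent is strictly larger whenever that of CTW is below 1. The averaged version keeps this gain and has the minimal coding variance.
\item[(iii)] On renewal spike trains with a log-hazard of bounded variation, its error bound depends on the number of spikes and not on the time resolution.
\end{itemize}

These results compare CTW with the two estimators introduced here, not with the original estimator of \cite{CKV}. They concern rates; no simulations were run, and the window $m=\lceil\ln^5n\rceil$ is chosen for the proofs and is too long for ordinary sample sizes. We have not proved a central limit theorem for the run estimator itself, nor removed the logarithm from its variance bound. It would also be of interest to know how far (FM) can be weakened in Theorem~\ref{t:comp}.

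\end{document}
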